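# Localized Overlap Complexities and the Minimax Excess Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when local Rademacher averages give the best possible excess risk for the squared loss, and what replaces them when they do not. Consider a convex class that contains zero, with functions and labels bounded by one. For every input distribution known to the learner, we determine the minimax expected excess risk up to absolute constants and an additive term of order $1/n$. It is a fixed point in which the Rademacher signs are replaced by random functions with small mutual inner products. With the same precision, its largest value over input distributions lies between $r_0^{4/3}$ and $r_0$, where $r_0$ is the worst-case local Rademacher fixed point. Neither exponent can be improved. For Hölder classes with entropy exponent $p>2$, where $r_0\asymp n^{-1/p}$, we show that the distribution-free minimax rate is $n^{-2/(2+p)}\vee n^{-2/(2p-1)}$.

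## 1 Introduction

This article concerns the smallest excess risk that a learning algorithm can guarantee. Given a class $\mathcal F$ and $n$ independent copies of a pair $(X,Y)$, an algorithm produces a function $\hat f$, not necessarily in $\mathcal F$. Its excess risk is
$$\mathbb E(\hat f(X)-Y)^2-\inf_{f\in\mathcal F}\mathbb E(f(X)-Y)^2 .$$
The labels are bounded and otherwise arbitrary.

For bounded convex classes, Bartlett, Bousquet and Mendelson [1, 2] bounded the excess risk of empirical minimization by the fixed point $r_0$ of the local Rademacher averages. They also indicated that $r_0$ gives the optimal rate for the usual growth rates of covering numbers.

If the regression function is assumed to lie in $\mathcal F$, the optimal rate is known class by class, in terms of local metric entropy [4, 16, 19, 23]. To our knowledge, no such description was available without this assumption. For entropy of order $\varepsilon^{-p}$ with $p>2$, Rakhlin, Sridharan and Tsybakov [20] proved the upper bound $n^{-1/p}$, which is also the order of $r_0$. Their lower bounds are $n^{-2/(2+p)}$ and $n^{-1/(p-1)}$. It is also known that improper algorithms can outperform constrained least squares in linear regression [22].

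Our main result, Theorem 1, gives such a description. It applies to every convex class that contains zero, with functions and labels bounded by one, and to every input distribution $P$ known to the learner. Call a bounded function $\xi$ a *signal at level $r$* if some $f\in\mathcal F$ within squared distance $r$ of a centre $g\in\mathcal F$ satisfies $P\xi(f-g)\ge r$. Let $r_n^*$ be the largest level at which one can draw two independent, identically distributed signals with a common centre so that
$$\mathbb E\exp(nP\xi\xi')\le e^{nr/4}.$$
Then the minimax expected excess risk $V_n(\mathcal F,P)$ satisfies
$$\frac{r_n^*}{48}\le V_n(\mathcal F,P)\le C\Big(r_n^*+\frac1n\Big).$$
The lower bound is an application of Ingster's second moment method [14]. The main point is the upper bound, which shows that this method never loses more than a constant here.

We then compare $r_n^*$ with the local Rademacher averages. Theorem 2 shows that, in the worst case over $P$, the minimax risk is at least of order $r_0^{4/3}$, up to an additive term of order $1/n$. Theorem 3 treats $\beta$-Hölder functions on $[0,1]^d$ with $p=d/\beta>2$ and gives three different rates, each in the worst case over $P$.

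| Learner | Minimax expected excess risk |
|---|---|
| proper | $n^{-1/p}$ |
| unrestricted, $P$ unknown | $n^{-2/(2+p)}\vee n^{-2/(2p-1)}$ |
| unrestricted, $P$ known | $n^{-2/(2+p)}\vee n^{-1/(p-1)}$, up to $\log^2n$ if $p=4$ |

For these classes, misspecification therefore does not affect the rate until $p=3$, or until $p=4$ if $P$ is known. The local Rademacher rate is suboptimal for every $p>2$. In contrast, we exhibit a convex class with the same order of entropy whose minimax rate is $n^{-1/p}$. This settles the gap in [20], and shows that entropy alone does not determine the answer.

The proof of Theorem 1 borrows two ideas. One is to interpolate between observation models by comparing derivatives of an information quantity [8, 12]. The other is to weaken correlations by conditioning on a noisy observation [9, 10, 18]. The learner in Theorem 1 comes from a minimax argument, and we claim nothing about its efficiency. The learners in Theorem 3 are explicit. We do not characterize the risk of a general class when $P$ is unknown, and Theorem 3 shows that this is a different problem.

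Section 2 fixes the notation, and Section 3 defines the complexity and states the main theorem. Section 4 contains the information inequalities from which the theorem is deduced in Section 5. Section 6 is devoted to the comparison with local Rademacher averages.

## 2 Definitions and Notation

Let $(\mathcal X,P)$ be a probability space in which points are measurable. We write $\langle f,g\rangle=Pfg$ and $\|f\|^2=Pf^2$. Let $\mathcal B$ be the set of measurable functions from $\mathcal X$ to $[-1,1]$. A *prior* is a finitely supported probability measure on $\mathcal B$.

Throughout, $\mathcal F\subset\mathcal B$ is convex and contains $0$, and the labels lie in $[-1,1]$. With $\eta(x)=\mathbb E[Y\mid X=x]$, the excess risk of $\hat f$ is
$$\|\hat f-\eta\|^2-\inf_{f\in\mathcal F}\|f-\eta\|^2 .$$
We consider three minimax values of its expectation, for learners that know $\mathcal F$ and receive $n$ examples.

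- For $V_n(\mathcal F,P)$, the worst case is over all distributions with marginal $P$, so the learner may depend on $P$.
- For $V_n(\mathcal F)$, the worst case is over all distributions.
- For $V_n^{\rm prop}(\mathcal F)$, the worst case is over all distributions, and $\hat f$ must belong to $\mathcal F$.

All three are nonincreasing in $n$ and lie in $[0,1]$. Moreover,
$$\sup_PV_n(\mathcal F,P)\le V_n(\mathcal F)\le V_n^{\rm prop}(\mathcal F).$$

For $g\in\mathcal F$ and $\xi\in\mathcal B$, put
$$h_g(\xi)=\sup_{f\in\mathcal F}\big(2\langle\xi,f-g\rangle-\|f-g\|^2\big).$$
This is the expression behind the offset Rademacher averages of [17], with $\xi$ in place of the signs.

Except in Section 6.2, $C$ denotes an absolute constant whose value may change. Logarithms are natural.

## 3 Measuring the Complexity by Overlaps

The set of signals at level $r>0$ around $g\in\mathcal F$ is
$$S(g,r)=\big\{\xi\in\mathcal B:\ \langle\xi,f-g\rangle\ge r\ \text{ for some } f\in\mathcal F \text{ with } \|f-g\|^2\le r\big\}.$$
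For a prior $\mu$ and $t>0$, define the *energy*
$$I_t(\mu)=\iint e^{t\langle\xi,\xi'\rangle}\,d\mu(\xi)\,d\mu(\xi').$$
The *overlap fixed point* is
$$r_t^*=\sup\big\{r>0:\ I_t(\mu)\le e^{tr/4}\ \text{ for some } g\in\mathcal F \text{ and some prior } \mu \text{ on } S(g,r)\big\},$$
with $\sup\emptyset=0$. This definition involves no sample. It uses only inner products in $L_2(P)$ and the constraint $|\xi|\le1$.

**Theorem 1.** *Let $\mathcal F\subset\mathcal B$ be convex, closed in $L_2(P)$, and contain $0$. For every $n\ge1$,*
$$\frac{r_n^*}{48}\le V_n(\mathcal F,P)\le C\Big(r_n^*+\frac1n\Big).$$

Passing to the closure does not change $V_n(\mathcal F,P)$. We start with some elementary properties of the definitions.

**Lemma 1.**

1. *The function $t\mapsto tr_t^*$ is nondecreasing.*
2. *If $\xi\in S(g,r)$, then $h_g(\xi)\ge r$. If $h_g(\xi)>2r$, then $\xi\in S(g,r)$.*
3. *Every prior satisfies $I_t(\mu)\ge1$.*

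*Proof.* Let $0<\lambda\le1$. Replacing $f$ by $g+\lambda(f-g)$ shows that $\lambda S(g,r)\subset S(g,\lambda^2r)$. The image of $\mu$ under $\xi\mapsto\lambda\xi$ has energy $I_t(\mu)$ at parameter $t/\lambda^2$. Hence $r^*_{t/\lambda^2}\ge\lambda^2r_t^*$, which is the first claim.

The first half of the second claim is immediate. For the other half, take $u\in\mathcal F-g$ with $2\langle\xi,u\rangle>2r+\|u\|^2$. If $\|u\|^2\le r$, we are done. Otherwise $u'=\sqrt r\,u/\|u\|$ lies in $\mathcal F-g$, and
$$\langle\xi,u'\rangle\ge\sqrt r\,\frac{2r+\|u\|^2}{2\|u\|}\ge r .$$

Finally, Jensen's inequality gives $I_t(\mu)\ge\exp(t\|\int\xi\,d\mu\|^2)\ge1$. □

One prior suffices to bound $r_n^*$ from below. Upper bounds can be obtained from the Cauchy–Schwarz inequality, since the kernel $e^{n\langle\xi,\xi'\rangle}$ is positive definite.

As an illustration, suppose that $\mathcal F$ lies in the centred ball of radius $\varepsilon$ of a $k$-dimensional subspace, with orthogonal projection $\Pi$. Every $\xi\in S(g,r)$ then has $\|\Pi\xi\|\ge r/(2\varepsilon)$. Let $0<s\le1/4$, and pair a prior $\mu$ on $S(g,r)$ with the centred Gaussian measure of covariance $(2s/n)\Pi$. This gives
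$$e^{snr^2/(2\varepsilon^2)}\le\Big(\int e^{sn\|\Pi\xi\|^2}d\mu\Big)^2\le I_n(\mu)(1-4s^2)^{-k/2}\le I_n(\mu)\,e^{4s^2k}.$$
The choice $s=\frac14\wedge\frac{nr^2}{16\varepsilon^2k}$ yields
$$r_n^*\le\Big(\frac{16\varepsilon^4k}{n}\Big)^{1/3}\vee4\varepsilon^2 .$$
When $\varepsilon^2\ll k/n$, this is much smaller than the Rademacher bound $\varepsilon\sqrt{k/n}$.

## 4 Information Inequalities

In this section $\theta$ is drawn from a prior $\pi$. Given $\theta$, let $(X_j,U_j)_{j\ge1}$ be independent pairs with $X_j\sim P$, $U_j\in\{-1,1\}$ and $\mathbb E[U_j\mid X_j,\theta]=\theta(X_j)$.

We also use a Gaussian observation. Let $\zeta$ be an independent standard Gaussian vector in the finite-dimensional subspace of $L_2(P)$ spanned by the support of $\pi$. For $s\ge0$, put $W_s=s\theta+\sqrt s\,\zeta$.

Let $m_{s,k}$ be the conditional expectation of $\theta$ given $W_s$ and the first $k$ pairs, and set $G(s,k)=\mathbb E\|m_{s,k}\|^2$. Let $K(s,k)$ be the Kullback–Leibler divergence of the law of these observations from their law when $\theta=0$. We abbreviate $G(k)=G(0,k)$. This quantity is nondecreasing in $k$ and at most $1$.

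**Lemma 2.** *For all $s\ge0$ and $k\ge0$,*
$$\tfrac12G(s,k)\le K(s,k+1)-K(s,k)\le G(s,k),\qquad \partial_sK(s,k)=\tfrac12G(s,k).$$

*Proof.* Given $W_s$ and the first $k$ pairs, the next label has conditional mean $m_{s,k}(X_{k+1})$. By the chain rule, the increment of $K$ equals $\mathbb E\,P\varphi(m_{s,k})$, where
$$\varphi(u)=\frac{(1+u)\log(1+u)+(1-u)\log(1-u)}2=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)} .$$
The first claim follows because $u^2/2\le\varphi(u)\le u^2$ on $[-1,1]$.

Next, let $J(s)$ be the mutual information between $\theta$ and $W_s$, conditionally on the $k$ pairs. Then
$$K(s,k)-K(0,k)=\tfrac s2\,\mathbb E\|\theta\|^2-J(s).$$
The identity of Guo, Shamai and Verdú [13] states that $J'(s)=\frac12\mathbb E\|\theta-m_{s,k}\|^2$. This equals $\frac12(\mathbb E\|\theta\|^2-G(s,k))$. □

Both kinds of observation thus change $K$ at a rate governed by the same posterior mean. This allows us to exchange one for the other.

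**Lemma 3.** *For every integer $\ell\ge1$,*
$$K(\ell/2,0)\le\frac\ell2\Big(G(\ell)+\frac2\ell\Big).$$

*Proof.* Let $N_t$ be a Poisson variable of mean $t$, and put $\bar K(s,t)=\mathbb E K(s,N_t)$. By Lemma 2, $K$ grows at most linearly and has a bounded continuous derivative in $s$. We may therefore differentiate term by term:
$$\partial_t\bar K(s,t)=\mathbb E\big[K(s,N_t+1)-K(s,N_t)\big]\ge\tfrac12\mathbb EG(s,N_t)=\partial_s\bar K(s,t).$$
So $\bar K(\tau-t,t)$ is nondecreasing in $t\in[0,\tau]$. Consequently,
$$K(\tau,0)\le\bar K(0,\tau)\le\int_0^\tau\mathbb EG(N_t)\,dt\le\tau\big(G(\ell)+\mathbb P[N_\tau>\ell]\big).$$
For $\tau=\ell/2$, Chebyshev's inequality bounds the last probability by $2/\ell$. □

A small divergence does not force $\pi$ itself to have small overlaps. The next lemma shows that it does force this, on average, for the posteriors. For a prior $\mu$ and $a>0$, write
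$$Z_\mu(\xi)=\int e^{a\langle\xi,\xi'\rangle}d\mu(\xi'),\qquad\Omega_a(\mu)=\int\log Z_\mu\,d\mu .$$

**Lemma 4.** *Let $\pi_W$ be the conditional law of $\theta$ given $W=W_a$. Then*
$$\mathbb E\,\Omega_a(\pi_W)\le K(4a,0).$$

*Proof.* Let $\gamma$ be the law of $\sqrt a\,\zeta$. The density of $W$ with respect to $\gamma$ is
$$L(w)=\int e^{\langle\theta',w\rangle-a\|\theta'\|^2/2}\,d\pi(\theta').$$
Bayes' formula gives $Z_{\pi_W}(\xi)=L(W+a\xi)/L(W)$. Since $\theta$ has law $\pi_W$ given $W$,
$$\mathbb E\,\Omega_a(\pi_W)=\mathbb E\log L(W+a\theta)-\mathbb E\log L(W).$$

The subtracted term is $K(a,0)\ge0$. Let $Q$ be the law of $W+a\theta=2a\theta+\sqrt a\,\zeta$. This is also the law of $W_{4a}/2$, so the divergence of $Q$ from $\gamma$ is $K(4a,0)$. Finally, $\int L\,d\gamma=1$. By the Gibbs inequality, $\int\log L\,dQ$ is therefore at most this divergence. □

## 5 Excess Risk Bounds and Overlaps

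### 5.1 The Lower Bound

**Lemma 5.** *Let $\mathcal F\subset\mathcal B$ be convex and contain $0$. For every $g\in\mathcal F$ and every prior $\mu$,*
$$V_n(\mathcal F,P)\ge\frac1{16}\int h_g\,d\mu-\frac{\log I_n(\mu)}{6n}.$$

*Proof.* Draw $\xi$ from $\mu$ and apply the construction of Section 4 to $\theta=\xi/2$. Use the labels $Y_j=(g(X_j)+U_j)/2$, so that $\eta=g/2+\xi/4$. The posterior mean is the best estimator of $\eta$. Hence every learner satisfies
$$\mathbb E\|\hat f-\eta\|^2\ge\tfrac1{16}\mathbb E\|\xi\|^2-\tfrac14G(n).$$
For $f\in\mathcal F$, the function $(f+g)/4=g/2+(f-g)/4$ belongs to $\mathcal F$. It follows that
$$\inf_{f\in\mathcal F}\|f-\eta\|^2\le\tfrac1{16}\big(\|\xi\|^2-h_g(\xi)\big).$$

It remains to bound $G(n)$. By Jensen's inequality, a divergence is at most the logarithm of the second moment of the likelihood ratio. With $\theta'$ an independent copy of $\theta$, Lemma 2 thus gives
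$$\tfrac{3n}2G(n)\le K(0,4n)\le\log\mathbb E\big(1+\langle\theta,\theta'\rangle\big)^{4n}\le\log I_n(\mu).\qquad\square$$

If $\mu$ is supported on $S(g,r)$ and $I_n(\mu)\le e^{nr/4}$, Lemmas 1 and 5 give $V_n(\mathcal F,P)\ge r/16-r/24=r/48$. This proves the lower bound in Theorem 1.

### 5.2 The Upper Bound

We first pass from the averaged quantity $\Omega_a$ to the energy, by reweighting the prior.

**Lemma 6.** *For every $g\in\mathcal F$, every prior $\mu$ and every $a>0$,*
$$\int h_g\,d\mu\le2r_a^*+\frac{16}a\big(\Omega_a(\mu)+\log2\big).$$

*Proof.* Write $Z=Z_\mu$ and define the measure $\nu$ by $d\nu=d\mu/Z$. Let $A$ be a nonempty subset of the support. The inequality $2/(Z(\xi)Z(\xi'))\le Z(\xi)^{-2}+Z(\xi')^{-2}$ and symmetry give
$$\int_A\int_Ae^{a\langle\xi,\xi'\rangle}d\nu\,d\nu\le\int_A\frac1{Z(\xi)^2}\int_Ae^{a\langle\xi,\xi'\rangle}d\mu(\xi')\,d\mu(\xi)\le\nu(A).$$
Thus the normalized restriction of $\nu$ to $A$ has energy at most $1/\nu(A)$.

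By Lemma 1(3), the total mass of $\nu$ is at most $1$. By Lemma 1(2) and the definition of $r_a^*$,
$$\nu\{h_g>s\}\le e^{-as/8}\qquad\text{for all } s>2r_a^* .$$
Integrating this tail bound,
$$\int e^{ah_g/16}d\nu\le e^{ar_a^*/8}+\int_{2r_a^*}^\infty\frac a{16}e^{-as/16}ds\le2e^{ar_a^*/8}.$$
The left side equals $\int\exp(ah_g/16-\log Z)\,d\mu$, and Jensen's inequality completes the proof. □

**Corollary 1.** *In the setting of Section 4, for every $g\in\mathcal F$ and every integer $\ell\ge1$,*
$$\mathbb Eh_g(\theta)\le2r^*_{\ell/8}+64\,G(\ell)+\frac{217}\ell .$$

*Proof.* Apply Lemma 6 to $\pi_W$ with $a=\ell/8$, and average over $W$. By Lemmas 4 and 3, $\mathbb E\,\Omega_a(\pi_W)\le4a(G(\ell)+2/\ell)$. □

*Proof (of the upper bound in Theorem 1).* Write $V_n=V_n(\mathcal F,P)$. The learner can round each label randomly to $\pm1$ without changing $\eta$, so we may assume that the labels are signs.

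*Reduction to a prior.* Let $Q$ be the product of $P$ and the uniform law on $\{-1,1\}$. Learners with values in $[-1,1]$ form a convex, weakly compact subset of $L_2(Q^n\otimes P)$. The law of the sample has a bounded density with respect to $Q^n$. So the excess risk at any $\eta$ is a convex and norm-continuous function of the learner, and hence weakly lower semicontinuous.

The minimax theorem of Fan [11] allows us to exchange minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set and linear in the other variable. It shows that $V_n$ is the supremum, over priors on $\eta$, of the Bayes excess risk.

Fix such a prior. Let $m_j$ be the posterior mean of $\eta$ after $j$ examples, and set
$$B_j=\mathbb E\|\eta-m_j\|^2-\mathbb E\inf_{f\in\mathcal F}\|f-\eta\|^2 .$$
Then $B_j\le V_j$, and $B_i-B_j=\mathbb E\|m_j-m_i\|^2$ for $i\le j$. We have to bound $B_n$, and we may assume $B_n\ge0$.

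*A window in which little is learned.* Suppose $n\ge1024$, and put $n_0=\lceil n/2\rceil$ and $\ell=\lfloor n/512\rfloor\ge n/1024$. The interval $[n_0,n]$ contains $256$ consecutive windows of length $\ell$. One of them, say $[i,i+\ell]$, satisfies
$$\Delta:=\mathbb E\|m_{i+\ell}-m_i\|^2\le\frac{B_{n_0}-B_n}{256}\le\frac{V_{n_0}}{256}.$$

*Localization.* Let $g$ be the projection of $m_i$ onto $\mathcal F$, and let $\theta=(\eta-m_i)/2\in\mathcal B$. We have
$$B_i=\mathbb E\sup_{f\in\mathcal F}\big(2\langle\eta-m_i,f-m_i\rangle-\|f-m_i\|^2\big).$$
The term $\langle\eta-m_i,g-m_i\rangle$ has mean zero. Also $\|f-m_i\|\ge\|f-g\|$ for $f\in\mathcal F$, by convexity. Therefore
$$B_n\le B_i\le\mathbb E\sup_{f\in\mathcal F}\big(4\langle\theta,f-g\rangle-\|f-g\|^2\big)\le4\,\mathbb Eh_g(\theta),$$
where the last step uses $(f+g)/2\in\mathcal F$.

Now condition on the first $i$ examples. From each later example $(X,Y)$, generate a sign $U$ with mean $(Y-m_i(X))/2$. The pairs $(X,U)$ follow the model of Section 4 for the conditional law of $\theta$.

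The first $\ell$ of these pairs are randomized functions of the first $i+\ell$ examples. By Jensen's inequality, the corresponding $G(\ell)$ has expectation at most $\Delta/4$. Applying Corollary 1 conditionally, we obtain
$$B_n\le8r^*_{\ell/8}+64\Delta+\frac{868}\ell\le8r^*_{\ell/8}+\frac{V_{n_0}}4+\frac{868}\ell .$$

*Induction.* Take the supremum over priors, and use $r^*_{\ell/8}\le(8n/\ell)r_n^*$ from Lemma 1(1). This gives
$$nV_n\le10^6(nr_n^*+1)+\tfrac12n_0V_{n_0}.$$
For $n<1024$ we have $nV_n\le1024$. Since $nr_n^*$ is nondecreasing, induction yields $nV_n\le2\cdot10^6(nr_n^*+1)$ for all $n$. □

## 6 Overlaps and Local Rademacher Averages

### 6.1 General Classes

For points $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, write $P_nf=n^{-1}\sum_if(x_i)$ and $R_nf=n^{-1}\sum_i\sigma_if(x_i)$. Define
$$\omega(\varepsilon)=\sup_{g\in\mathcal F}\mathbb E_\sigma\sup\{R_n(f-g):f\in\mathcal F,\ P_n(f-g)^2\le\varepsilon^2\}.$$
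Let $r_0$ be the supremum of all $r\ge0$ such that $\omega(\sqrt r)\ge r$ for some choice of the $n$ points.

Under the usual measurability conditions, empirical minimization gives [1, 2]
$$V_n^{\rm prop}(\mathcal F)\le C(r_0+1/n).\tag{1}$$
The next theorem limits how much any other algorithm can gain.

**Theorem 2.** *For every convex $\mathcal F\subset\mathcal B$ containing $0$, and every $n\ge1$,*
$$r_0^{4/3}\le C\Big(\sup_PV_n(\mathcal F,P)+\frac1n\Big).$$

*Proof.* Let $v$ denote the expression in parentheses. Since $r_0\le1$, we may assume $v\le1$. Fix the points, take $P=P_n$, and put $\varepsilon_0^2=64v$.

*Small radii.* Let $\bar\sigma(x)$ be the average of those $\sigma_i$ for which $x_i=x$, and zero if there are none. Let $\mu$ be the law of $\xi=t\bar\sigma$, where $t=v^{1/4}$. Then $\langle\xi,u\rangle=tR_nu$ for every $u$, and
$$I_n(\mu)=\mathbb E\exp\Big(t^2\sum_i\sigma_i\bar\sigma'(x_i)\Big)\le e^{nt^4/2}.$$
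Lemma 5 gives $v\ge(2t\,\omega(\varepsilon_0)-\varepsilon_0^2)/16-t^4/12$. Hence $\omega(\varepsilon_0)\le41v^{3/4}$.

*Local entropy.* Suppose that $f_1,\dots,f_M\in\mathcal F$ are $\varepsilon_0$-separated and lie within $2\varepsilon_0$ of some $g\in\mathcal F$. Consider sign-valued labels with regression function $f_k/2\in\mathcal F$. The divergence of the sample from its law under $g/2$ is at most $n\|f_k-g\|^2/3\le4n\varepsilon_0^2/3$.

If $\log M\ge3n\varepsilon_0^2$, Fano's inequality shows that any estimate of a uniformly chosen $k$ errs with probability at least $1/2$. This would give $V_n(\mathcal F,P)\ge\varepsilon_0^2/32=2v$, which is impossible. So $\log M<3n\varepsilon_0^2$.

Contracting towards $g$ extends this bound to larger radii. For every $\varepsilon\ge\varepsilon_0$, the part of $\mathcal F$ within $2\varepsilon$ of $g$ is covered by at most $e^{3n\varepsilon_0^2}$ balls of radius $\varepsilon$ centred in that part.

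*Large radii.* The supremum of $R_n(f-g)$ over the members of $\mathcal F$ in one of these balls has mean at most $\omega(\varepsilon)$. It is a convex function of $\sigma$ with Lipschitz constant $3\varepsilon/\sqrt n$. By the convex concentration inequality [6, Theorem 6.10], its upper tail is subgaussian with variance factor $C\varepsilon^2/n$. Taking the maximum over the balls gives
$$\omega(2\varepsilon)\le\omega(\varepsilon)+C\varepsilon\varepsilon_0 .$$
Summing over dyadic radii, $\omega(\varepsilon)\le41v^{3/4}+C\varepsilon\sqrt v$ for all $\varepsilon>0$. Thus $\omega(\sqrt r)\ge r$ implies $r\le Cv^{3/4}$. □

The exponent $4/3$ cannot be lowered. The case $p=4$ of Theorem 3 below has $r_0\asymp n^{-1/4}$ and $\sup_PV_n\lesssim n^{-1/3}\log^2n$.

The bound (1) is also attained. Fix $p>2$, let $P$ be uniform on $\{-1,1\}^{\mathbb N}$, and consider
$$\mathcal F=\Big\{x\mapsto\sum_{j\ge3}\lambda_j(\log j)^{-1/p}x_j:\ \sum_j|\lambda_j|\le1\Big\}.$$
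In any $L_2$ space of a probability measure, the generators $\pm(\log j)^{-1/p}x_j$ have entropy $O(\varepsilon^{-p})$. For $p>2$, this order of entropy is preserved by taking convex hulls in Hilbert space [7]. The entropy integral therefore gives $r_0=O(n^{-1/p})$.

In the other direction, let $\xi$ be uniform on the coordinate functions $x_3,\dots,x_m$, where $m=\lceil e^n\rceil+2$. These lie in $S(0,r)$ for $r=(\log m)^{-1/p}$, and the energy is at most $2$. For large $n$ we have $2\le e^{nr/4}$. Theorem 1 then shows that $V_n(\mathcal F,P)\asymp r_0\asymp n^{-1/p}$.

### 6.2 Hölder Classes

Let $\beta>0$ and $k=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $1$. Its entropy in the uniform norm is of order $\varepsilon^{-p}$, where $p=d/\beta$ [15]. In this section, constants may depend on $d$ and $\beta$.

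**Theorem 3.** *Let $p=d/\beta>2$ and $n\ge2$.*

1. $V_n(\mathcal H)\asymp n^{-2/(2+p)}\vee n^{-2/(2p-1)}$.
2. *If $p\ne4$, then $\sup_PV_n(\mathcal H,P)\asymp n^{-2/(2+p)}\vee n^{-1/(p-1)}$. If $p=4$, this supremum lies between constant multiples of $n^{-1/3}$ and $n^{-1/3}\log^2n$. The lower bounds hold for the uniform distribution.*
3. $V_n^{\rm prop}(\mathcal H)\asymp r_0\asymp n^{-1/p}$.

For Lipschitz functions of five variables, the three rates are $n^{-2/9}$, $n^{-1/4}$ and $n^{-1/5}$. The exponents in the lower bound of part 2 are those of [20]. The change of regime at $\beta=d/4$ recalls the one in the estimation of quadratic functionals [5].

By monotonicity in $n$, it suffices to treat large $n$.

*Proof (of the upper bounds in parts 1 and 2).* For convenience, the learner receives two independent samples of size $n$. It fits the coarse scales by least squares on the first, and adds strongly shrunken corrections at the fine scales using the second.

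*Approximation.* Let $\mathcal A_j$ be the partition into $M_j=2^{jd}$ dyadic cubes. Put $\rho_j=M_j^{-1/p}$ and $z_j=M_j/n$. For $f\in\mathcal H$, let $T_jf$ agree on each cube with the Taylor polynomial of degree $k$ at its centre. Then $\|f-T_jf\|_\infty\le C\rho_j$.

For $A\in\mathcal A_j$, let $\phi_A(x)$ be the vector of monomials of degree at most $k$ in the rescaled coordinates of $A$, normalized so that $|\phi_A|\le1$ on $A$. Norms on polynomials of bounded degree are equivalent. So on $A$ we have $T_jf-T_{j-1}f=b_A\cdot\phi_A$ with $|b_A|\le C\rho_j$.

Let $j_0$ be the first level with $M_{j_0}\ge n^{p/(2+p)}$. Then $\rho_j^2\le z_j$ for all $j\ge j_0$. Let $J$ be the last level with $M_J\le n^{2p/(2p-1)}$ in part 1, and the last with $M_J\le n^{p/(p-1)}$ in part 2.

*Coarse scales.* Let $\mathcal G$ be the set of piecewise polynomials of degree at most $k$ on $\mathcal A_{j_0}$ that are bounded by $C_0$. Choose $C_0$ so that $T_{j_0}\mathcal H\subset\mathcal G$. Let $\hat g$ minimize the empirical risk of the first sample over $\mathcal G$, and let $e$ be its excess risk relative to $\mathcal G$. This class is bounded and convex, and has dimension $O(M_{j_0})$. The local Rademacher bound [1, 2] therefore gives $\mathbb Ee\le Cz_{j_0}$.

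Put $\theta=\eta-\hat g$, and let $g^*$ be the projection of $\eta$ onto $\mathcal G$. Then
$$e=\|\hat g-g^*\|^2+2\langle\eta-g^*,g^*-\hat g\rangle,$$
and both terms are nonnegative. For $u\in\mathcal G$ we also have $\langle\eta-g^*,u-g^*\rangle\le0$. Writing $\theta=(\eta-g^*)+(g^*-\hat g)$, we deduce
$$2\langle\theta,u-\hat g\rangle-\tfrac12\|u-\hat g\|^2\le e+2\|\hat g-g^*\|^2\le3e .$$

For each cube with $p_A=P(A)>0$, set $\mu_A=\mathbb E[\theta(X)\phi_A(X)\mid X\in A]$, with $\hat g$ held fixed. Cubes of mass zero are ignored. Take $u=T_{j_0}f$ and use $\|f-\hat g\|^2\ge\frac12\|u-\hat g\|^2-\|f-u\|^2$. For every $f\in\mathcal H$, this gives
$$2\langle\theta,f-\hat g\rangle-\|f-\hat g\|^2\le3e+C\rho_{j_0}^2+C\rho_J+C\sum_{j_0<j\le J}\rho_j\sum_{A\in\mathcal A_j}p_A|\mu_A|.\tag{2}$$

*Fine scales.* Condition on the first sample. Let $N_A$ be the number of points of the second sample in $A$. Let $\hat\mu_A$ be the average of $(Y_i-\hat g(X_i))\phi_A(X_i)$ over these points, or zero if $N_A=0$. The output is $\hat f=\hat g+w$, where
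$$w=\sum_{j_0<j\le J}\alpha_j\sum_{A\in\mathcal A_j}\tau_Aw_A,\qquad w_A=(\hat\mu_A\cdot\phi_A)\mathbf 1_A .$$
The weights $\alpha_j>0$ sum to one, and $\tau_A\in[0,1]$. Both are chosen below.

Write $y_A=np_A$ and $q_A=\mathbb P[N_A>0]\ge(1\wedge y_A)/2$. Since $\mathbb E[\mathbf 1_{N_A>0}/N_A]\le y_A\wedge2/y_A$,
$$\mathbb E\langle\theta,w_A\rangle=p_Aq_A|\mu_A|^2,\qquad\mathbb E\|w_A\|^2\le p_A\big(q_A|\mu_A|^2+C(y_A\wedge y_A^{-1})\big).$$
By convexity of the square, and because $\tau_A^2\le\tau_A$,
$$\mathbb E\big(\|w\|^2-2\langle\theta,w\rangle\big)\le\sum_j\alpha_j\sum_{A\in\mathcal A_j}p_A\big(-\tau_Aq_A|\mu_A|^2+C\tau_A^2(y_A\wedge y_A^{-1})\big).\tag{3}$$

The expected excess risk of $\hat f$ relative to $f$ is the sum of the left sides of (2) and (3). We add the two bounds and maximize over each $|\mu_A|\le C$. The expected excess risk is then at most
$$C\Big(n^{-2/(2+p)}+\rho_J+\sum_j\frac1{\alpha_j}\sum_{A\in\mathcal A_j}p_A\kappa_A\Big),\qquad\kappa_A=\Big(\rho_j\wedge\frac{\rho_j^2}{\tau_A(1\wedge y_A)}\Big)+\tau_A^2(y_A\wedge y_A^{-1}).$$
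If $\sum_{A\in\mathcal A_j}p_A\kappa_A\le Cc_j$, we take $\alpha_j$ proportional to $\sqrt{c_j}$. The double sum is then at most $C(\sum_j\sqrt{c_j})^2$.

*Unknown $P$.* Use a single value $\tau_j$ at each level, defined by
$$\tau_j^3=\rho_j^2\,\frac{1\vee z_j}{1\wedge z_j}.$$
It is at most one, because $\rho_j^2\le z_j$ and $\rho_jz_j^2\le1$ for $j_0<j\le J$. For every $P$,
$$\sum_A\frac{p_A}{1\wedge y_A}\le1+z_j,\qquad\sum_Ap_A(y_A\wedge y_A^{-1})\le1\wedge z_j .$$
We may thus take
$$c_j=\rho_j^{4/3}(1\vee z_j)^{2/3}(1\wedge z_j)^{1/3}=\begin{cases}n^{-1/3}M_j^{(p-4)/(3p)},&M_j\le n,\\ n^{-2/3}M_j^{(2p-4)/(3p)},&M_j>n.\end{cases}$$
At the first level, $c_j\asymp n^{-2/(2+p)}$. At the last, $c_J\asymp\rho_J\asymp n^{-2/(2p-1)}$.

The sequence increases geometrically in the second range. It is geometric in the first range as well unless $p=4$, when that range contributes $O(n^{-1/3}\log^2n)=o(n^{-2/7})$. The sum is therefore controlled by the two ends, which proves the upper bound in part 1.

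*Known $P$.* Take
$$\tau_A=\begin{cases}0,&y_A<\rho_j,\\ (\rho_j/y_A)^{2/3},&\rho_j\le y_A\le1,\\ 1\wedge(\rho_j^2y_A)^{1/3},&y_A>1.\end{cases}$$
In each case $\kappa_A\le2\rho_j^{4/3}y_A^{-1/3}+2\rho_j^2$. Since $\sum_Ap_A^{2/3}\le M_j^{1/3}$ and $\rho_j^2\le z_j$, we may take
$$c_j=\rho_j^{4/3}z_j^{1/3}=n^{-1/3}M_j^{(p-4)/(3p)} .$$
The values at the two ends are of order $n^{-2/(2+p)}$ and $\rho_J\asymp n^{-1/(p-1)}$. The sequence is geometric if $p\ne4$. If $p=4$, it is constant over $O(\log n)$ levels. This proves the upper bound in part 2. □

*Proof (of the lower bounds, and of part 3).* Divide $[0,1]^d$ into $M$ equal cubes. Fix a smooth bump $0\le b\le1$ that is supported inside the unit cube and equals $1$ at its centre. Let $b_A$ be its rescaled copy on the cube $A$, and put $u_\sigma=\sum_A\sigma_Ab_A$.

For a small constant $c\le1$ and $\gamma=cM^{-1/p}$, the function $\gamma u_\sigma$ belongs to $\mathcal H$ whenever all $|\sigma_A|\le1$. Below, $M$ is always a $d$th power of the stated order.

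*Part 2.* Let $P$ be uniform and $\chi=\int b^2\le1$. Let $\xi=tu_\sigma$, with independent uniform signs and $\gamma\le t\le1$. Then $\xi\in S(0,r)$ for $r=\chi t\gamma$, and the energy is
$$\cosh(n\chi t^2/M)^M\le\exp\big(n^2\chi^2t^4/(2M)\big).$$
This is at most $e^{nr/4}$ if $t^3\le\gamma M/(2n)$. The condition holds with $t=\gamma$ for a suitable $M\asymp n^{p/(2+p)}$, and with $t=1$ for a suitable $M\asymp n^{p/(p-1)}$. Theorem 1 gives the two lower bounds.

*Part 1.* In view of part 2, it remains to prove the bound $n^{-2/(2p-1)}$. We hide informative light points among uninformative heavy ones. A similar device is used in lower bounds for closeness testing [3, 21].

Let $q=n/M\le1/2$. Independently for each cube centre $x$, choose a weight $w_x$ and a value $\eta(x)$ as follows.

- With probability $q$, the point is heavy: $w_x=1/n$ and $\eta(x)=0$.
- Otherwise it is light: $w_x=1/M$ and $\eta(x)$ is a uniform sign.

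The total weight $W$ satisfies $W\ge1$ and $\mathbb EW\le2$. Let $P=w/W$, and let the labels be signs with mean $\eta$.

Take a learner whose worst-case expected excess risk is $v$. Draw a Poisson number of examples, with mean $2nW$. Run the learner on the first $n$ of them, and output $0$ if there are fewer than $n$. The latter event has conditional probability at most $2/n$. So the excess risk $\mathcal E$ of the resulting function $\hat f$ satisfies
$$\mathbb E[W\mathcal E]\le2v+4/n .$$

The triples consisting of $w_x$, $\eta(x)$ and the data at $x$ are independent across $x$. Let $o$ range over the possible label sequences at $x$. Minimizing a quadratic in $\hat f(x)$ gives
$$\mathbb E\,w_x\big[(\hat f(x)-\eta(x))^2-\eta(x)^2\big]\ge-\sum_o\frac{\mathbb E[w_x\eta(x)\mathbf 1_o]^2}{\mathbb E[w_x\mathbf 1_o]} .$$
Only nonempty constant sequences contribute to this sum. For such a sequence of length $l$,
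$$\big|\mathbb E[w_x\eta(x)\mathbf 1_o]\big|\le\frac{(2q)^l}{2M\,l!},\qquad\mathbb E[w_x\mathbf 1_o]\ge\frac{e^{-2}}{M\,l!},$$
where the second bound counts only the heavy case. The sum over $o$ is thus at most $e^2(e^{4q^2}-1)/(2M)\le26q^2/M$.

On the other hand, $\mathcal H$ contains a function equal to $\gamma\eta$ at all the centres. It improves on the zero function, in expected weighted loss, by $(1-q)(2\gamma-\gamma^2)\ge\gamma/2$. Summing over $x$,
$$2v+4/n\ge\gamma/2-26q^2 .$$
Choose $M\asymp n^{2p/(2p-1)}$ large enough that $26q^2\le\gamma/4$. Then $v\gtrsim n^{-2/(2p-1)}$.

*Part 3.* For $p>2$, the entropy integral shows that on any set of at most $n$ points,
$$\mathbb E_\sigma\sup_{f\in\mathcal H}\sum_i\sigma_if(x_i)\le Cn^{1-1/p}.$$
Hence $r_0\lesssim n^{-1/p}$. By (1), it remains to bound $V_n^{\rm prop}(\mathcal H)$ from below.

Let $P$ be uniform on the $M$ centres, and give them independent uniform signs as noiseless labels. The signs at unseen points are independent of the output. So a proper learner improves on the zero function by at most $2Cn^{1-1/p}/M$ in expectation. The best member of $\mathcal H$ improves on it by at least $\gamma=cM^{-1/p}$. If $M$ is a sufficiently large multiple of $n$, the difference is at least $\gamma/2\asymp n^{-1/p}$. □
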